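\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{mainthm}{Main Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}_X}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\widetilde{S}}

\title{A Short Proof of the Formula for\\
Real Log Canonical Thresholds at Non-singular Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a singular statistical model, the asymptotics of Bayesian learning are
controlled by the real log canonical threshold of the Kullback--Leibler
divergence. Kurumadani computed this threshold at non-singular points of the set
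of realizable parameters, under a linear independence condition. The proof,
spread over two papers, finds the leading terms of the divergence by means of
sums over set partitions and then performs an explicit sequence of blow-ups.

This paper gives a short, self-contained proof of both steps. The leading terms
follow from one identity. They show that the divergence is a quadratic expression
in a fixed list of monomials, and this expression yields the normal crossings in
all charts at once. Degenerate directions are included. We also correct the set
of points excluded from the normal crossing statement, which was too small away
from the fiber over the origin. The formula for the threshold is unaffected.
\end{abstract}

\section{Introduction}
This paper reproves Main Theorems 1 and 2 of \cite{K2}, and with them the two
theorems of \cite{K1} on which they rest. The theorems and the choice of blow-ups
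are Kurumadani's. No result of either paper is used in our proofs.

\subsection{Symbols and Standing Assumptions}
Let $p(x|\theta,\tau)$ be a statistical model with parameters
$\theta\in\R^{d_1}$ and $\tau\in\R^{d_2}$, where $d_1\ge1$ and $d_2\ge0$. We work
near the origin $O$, and the true distribution is $q(x)=p(x|0,0)$. Write $\E$ for
expectation over $X\sim q$, and put
\[
 f(x|\theta,\tau):=\log\frac{q(x)}{p(x|\theta,\tau)},\qquad
 K(\theta,\tau):=\E[f(X|\theta,\tau)].
\]
As in \cite{K1,K2}, $f$ is square integrable, $f(x|\cdot)$ and $K$ are analytic
near $O$, and derivatives in $\theta$ may be taken under the expectation. We apply
the last assumption only to the two equations
\begin{equation}\label{eq:two}
 \E[f]=K,\qquad \E[e^{-f}]=1 .
\end{equation}
The second says that $p$ has total mass one on the support of $q$. The original
proof differentiates the same two equations
\cite[Proposition~2.1(2)]{K1}.\footnote{The support condition is tacit in
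\cite{K1,K2}, and the theorems need it. For a Bernoulli variable with success
probability $\theta^2$ we have $f=K=\theta^2+\cdots$ almost surely, contrary to
Main Theorem~\ref{main1} with $m=2$.}
Linear relations between random variables are understood almost surely (a.s.).

\begin{dfn}[Real log canonical threshold]\label{def:rlct}
Let $g$ be an analytic map from a manifold of dimension $d_1+d_2$ to a small
neighborhood $W$ of $O$. We say that $K$ has a \emph{normal crossing} at a point
$Q$ of the manifold if, in some coordinates $\xi$ centered at $Q$,
\[
 K\circ g=(\text{unit})\prod_l\xi_l^{k_l},\qquad
 \det g'=(\text{unit})\prod_l\xi_l^{h_l}.
\]
A unit is an analytic function that does not vanish at $Q$. We then put
$\lambda(Q):=\min_l\,(h_l+1)/k_l$, reading a ratio with $k_l=0$ as $\infty$.

Suppose that $g$ is proper, is an isomorphism over $W\setminus K^{-1}(0)$, and
gives a normal crossing at every point over $K^{-1}(0)$. The \emph{real log
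canonical threshold} of $K$ at $O$ is then $\lambda_O:=\inf_Q\lambda(Q)$, a number
that does not depend on $g$ \cite[Theorem~2.4]{W}. The \emph{multiplicity} of such
an infimum is the largest number of indices $l$ that attain it at a single
point~$Q$.
\end{dfn}

\subsection{The Previous Proof and Related Work}
The case $d_2=0$ is treated in \cite{K1}. There the derivatives of $K$ are
expressed as sums over set partitions by means of a recurrence, and the sums are
evaluated in four cases \cite[Lemma~2.1, Propositions~2.1 and~2.2]{K1}. The
resulting expansion is then carried through the blow-ups. For general $d_2$,
\cite{K2} proves further lemmas on linear independence and positivity
\cite[Lemmas~2.2 and~2.3]{K2} and inserts them into the argument of \cite{K1}. Our
references and comparisons are to the arXiv versions of these papers. We know of
no other proof of the full statement. Later work gives upper bounds at singular
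points \cite{K3}, and an upper bound for an item response model by comparison
with $\|u\|^2+\|v\|^4$ \cite{Su}.

Our tools are classical. The identity $K=\E[e^{-f}-1+f]$ is the usual means of
comparing $K$ with $\E[f^2]$; see \cite[Chapter~6]{W}. Scaling a parameter
according to its first nonvanishing derivative appears in \cite{RCBR} for Fisher
information of corank one. Weighted leading parts are the basis of the Newton
polyhedron method \cite{V}. The principle of resolving an ideal in place of $K$
is developed in \cite{L}. Our contribution is to combine these tools into a short
proof of the whole theorem.

\subsection{An Example of the Technique}\label{sec:intro-ex}
The opening example of \cite{K2} mixes $\mathrm{Bin}(2,\frac12+\theta_1)$ and
$\mathrm{Bin}(2,\frac12+\theta_2)$ in proportions $\frac12-\tau$ and
$\frac12+\tau$. Put $\rho=(1+2\tau)/(1-2\tau)$, $u=\theta_1+\rho\theta_2$ and
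$v=\theta_2$. Give $u$ weight $2$ and $v$ weight $1$. The terms of lowest weight
in $f$ are
\[
 P=2(1-2\tau)(1-X)\,u-4\rho\,(1-4X+2X^2)\,v^2 .
\]
Since $e^{-f}-1+f=f^2/2-\cdots$, the terms of lowest weight in $K$ are
\[
 \tfrac12\E[P^2]=(1-2\tau)^2u^2+8\rho^2v^4 .
\]
Two blow-ups produce the charts $(u,v)=(y,yb)$, $(y^2z,yz)$ and $(t^2a,t)$. In
each chart, one of $u$ and $v^2$ divides the other. Call it $w$, so that $w$ is
$y$, $y^2z$ and $t^2$ respectively.

\subsection{Why Can All Charts Be Treated at Once?}
In the example, every term of $K$ has weight at least $4$, so it is divisible by
$u^2$, $uv^2$ or $v^4$. Hence $w^2$ divides it in every chart. A term of weight
greater than $4$ has a spare factor $u$ or $v$, so it contributes nothing to
$K/w^2$ over $u=v=0$. The higher order terms therefore never have to be computed
or followed from one blow-up to the next. The general proof is the same, with
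$u,v^2$ replaced by all monomials of a given weight.

\section{Main Theorem}

\subsection{Weights of the Parameters}
Split $\theta=(u,v)$ into $u=(\theta_1,\dots,\theta_r)$ and
$v=(\theta_{r+1},\dots,\theta_{d_1})$, and let $s:=d_1-r$. For fixed $\tau$, let
$F_1(X|u)$ be the linear part of $f(X|u,0,\tau)$ in $u$, and let $F_n(X|v)$ be the
part of degree $n$ of $f(X|0,v,\tau)$ in $v$. Their coefficients depend on $\tau$.

Given an integer $m\ge1$, define the \emph{weight} of $u^\alpha v^\beta$ to be
$m|\alpha|+|\beta|$. The monomials of weight less than $m$ are the $v^\beta$ with
$|\beta|<m$. Those of weight exactly $m$ form the set
\[
 \M:=\{u_1,\dots,u_r\}\cup\{v^\beta:|\beta|=m\}.
\]
Thus the part of $f$ of weight $m$ is $P:=F_1(X|u)+F_m(X|v)$. We put
\[
 H(u,v,\tau):=\tfrac12\,\E\bigl[\{F_1(X|u)+F_m(X|v)\}^2\bigr].
\]

\subsection{Main Theorem}
The hypotheses are those of \cite[Assumption~1]{K2}.

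\begin{ass}\label{ass}\leavevmode
\begin{itemize}
\item[(0)] For all $\tau$ near $0$, $f(X|0,\tau)=0$ a.s.
\item[(1)] The random variables $\partial f/\partial u_1,\dots,\partial
 f/\partial u_r$, evaluated at $O$, are linearly independent.
\item[(2)] For all $\tau$ near $0$, the coefficients of
 $F_1(X|v),\dots,F_{m-1}(X|v)$ vanish a.s., and $m$ is the largest integer with
 this property. By convention, $m=1$ exactly when $s=0$.
\item[(3)] At $\tau=0$, each $v\ne0$ satisfies one of the following:
 \begin{itemize}
 \item[(i)] $F_m(X|v)=0$ a.s.;
 \item[(ii)] $F_m(X|v)$ and the variables in (1) form a linearly independent
  family.
 \end{itemize}
\end{itemize}
\end{ass}

\begin{mainthm}\label{main1}
Under Assumption~\ref{ass}(0) and (2), for each $\tau$ near $0$ the Taylor series
of $K$ at $\theta=0$ is
\[
 K(\theta,\tau)=H(u,v,\tau)+(\text{terms of weight greater than }2m).
\]
In other words, the remainder has no term $u^\alpha v^\beta$ with $|\alpha|=0$ and
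$|\beta|\le2m$, none with $|\alpha|=1$ and $|\beta|\le m$, and none with
$|\alpha|=2$ and $\beta=0$.
\end{mainthm}

Let $W$ be a small open box centered at $O$, and let $W_0:=W\cap\{\theta=0\}$. The
map $g$ of \cite{K2} is the following composite.
\begin{itemize}
\item[(a)] Blow up $W$ along $W_0$.
\item[(b)] In each chart whose latest exceptional divisor is $\{v_i=0\}$, blow up
 the locus where $v_i$ and the $r$ current $u$-coordinates vanish.
\item[(c)] Perform step (b) $m-1$ times in all.
\end{itemize}
Let $U_0:=g^{-1}(W_0)$. The final charts with exceptional divisor $\{v_i=0\}$,
where $1\le i\le s$, are
\[
 B_m:\qquad u=t^ma,\quad v=tb\qquad(a\in\R^r,\ b\in\R^s,\ b_i=1).
\]
The entries of $a$ and $b$ are the primed coordinates of \cite{K2}. Taking unions
over these $s$ charts, we define two subsets of $U_0$:
\begin{align*}
 S&:=\bigcup\,\{t=0,\ \tau=0,\ a=0,\ F_m(X|b)=0\text{ a.s.}\},\\
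 \St&:=\bigcup\,\{t=0,\ F_1(X|a)+F_m(X|b)=0\text{ a.s.}\}.
\end{align*}

\begin{mainthm}\label{main2}
Under Assumption~\ref{ass}, the following hold when $W$ is small enough.
\begin{itemize}
\item[(1)] The part of $\St$ lying over $O$ is $S$.
\item[(2)] $K$ has a normal crossing at every point of $U_0\setminus\St$, and
 \[
  \inf_{Q\in U_0\setminus\St}\lambda(Q)=\frac{d_1-r+rm}{2m}
 \]
 with multiplicity $1$. The same holds for $g^{-1}(O)\setminus S$ whenever this
 set is nonempty, which is always the case for $r\ge1$.
\item[(3)] If every $v\ne0$ satisfies Assumption~\ref{ass}(3)(ii), then
 $\St=S=\emptyset$, the zero set of $K$ in $W$ is $W_0$, and
 \[
  \lambda_O=\frac{d_1-r+rm}{2m}
 \]
 with multiplicity $1$.
\end{itemize}
\end{mainthm}

\begin{rem}\label{rem:S}
In \cite{K2}, part (2) is stated for $U_0\setminus S$. The two statements agree
over the origin. They agree everywhere if $d_2=0$ or if the hypothesis of (3)
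holds. At points with $\tau\ne0$, the statement with $S$ is false in general
(Example~\ref{ex:counter}). In fact, for semi-regular models ($r\ge1$) it fails
whenever $\St\ne S$ (Remark~\ref{rem:sharp}), so nothing is lost by the
correction.
\end{rem}

\subsection{Proof of Main Theorem~\ref{main1}}
\begin{proof}
Fix $\tau$. By Assumption~\ref{ass}(0) and (2), the Taylor series of $f$ in
$\theta$ is almost surely $P$ plus terms of weight greater than $m$. Weights add
under multiplication, so
\[
 e^{-f}-1+f=\frac{f^2}{2}-\frac{f^3}{6}+\cdots
 =\frac{P^2}{2}+(\text{terms of weight greater than }2m).
\]
By \eqref{eq:two}, the left side has expectation $K$, and the expectation may be
taken one Taylor coefficient at a time.
\end{proof}

\subsection{Proof of Main Theorem~\ref{main2}}
Take $W$ so small that the power series of $K$ at $O$ converges absolutely on it.

\begin{lem}\label{lem:quad}
There are analytic functions $C_{\mu\nu}$ on $W$ such that
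\[
 K=\sum_{\mu,\nu\in\M}\mu\nu\,C_{\mu\nu}(\theta,\tau),\qquad
 H=\sum_{\mu,\nu\in\M}\mu\nu\,C_{\mu\nu}(0,\tau).
\]
\end{lem}

\begin{proof}
A monomial of weight at least $m$ either contains some $u_j$ or has degree at
least $m$ in $v$, so a member of $\M$ divides it. By Main Theorem~\ref{main1},
every term of the power series of $K$ has weight at least $2m$, and is therefore
divisible by a product $\mu\nu$. Choose one such pair for each term, and collect
the terms accordingly. This defines $C_{\mu\nu}$. Setting $\theta=0$ in the
$C_{\mu\nu}$ retains exactly the terms of weight $2m$, whose sum is $H$.
\end{proof}

The next lemma lists the charts of $g$. It does not involve the model.

\begin{lem}\label{lem:charts}
The domain of $g$ is covered by the following charts, where $2\le n\le m$. In the
$A$-charts some $a_j$ equals $1$, and in $A_n$ and $B_m$ some $b_i$ equals $1$. The
coordinates are $\tau$, the other entries of $a\in\R^r$ and $b\in\R^s$, and those
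of $y,z,t$ that appear.
\[
\begin{array}{cccccc}
\toprule
\text{chart}&u&v&w&c&\pm\det g'\\
\midrule
A_1& ya& yb& y& y^{m-1}& y^{s+r-1}\\[2pt]
A_n& y^nz^{n-1}a& yzb& y^nz^{n-1}& y^{m-n}z^{m-n+1}& y^{s+nr-1}z^{s+(n-1)r-1}\\[2pt]
B_m& t^ma& tb& t^m& 1& t^{s+mr-1}\\
\bottomrule
\end{array}
\]
With $w$ and $c$ as listed, in each chart we have $U_0=\{w=0\}$ and
\begin{equation}\label{eq:div}
 u_j=w\,a_j\quad(1\le j\le r),\qquad v^\beta=w\,c\,b^\beta\quad(|\beta|=m).
\end{equation}
At a point of $U_0$ lying in no chart $B_m$, all the $cb^\beta$ vanish.
\end{lem}

\begin{proof}
Write $B_n$ for the chart $u=t^na$, $v=tb$, $b_i=1$. Its Jacobian is
$\pm t^{s+nr-1}$. The first blow-up gives the charts $A_1$ and $B_1$. The center
of the $n$-th is $\{a=0,\ t=0\}$ in the charts $B_{n-1}$. This is the intersection
of the latest exceptional divisor with the strict transform of $\{u=0\}$, so it is
a closed submanifold that misses the earlier $A$-charts. Blowing it up replaces
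$(a,t)$ either by $(ta,t)$, which gives $B_n$, or by $(ya,yz)$ with $a_j=1$, which
has Jacobian $\pm y^r$ and gives $A_n$. This proves the table, from which
$U_0=\{w=0\}$ and \eqref{eq:div} are read off.

The last claim is vacuous if $m=1$, since then $s=0$. Let $m\ge2$. In
$A_1,\dots,A_{m-1}$, the equation $w=0$ implies $c=0$. In $A_m$ we have $c=z$, and
the points with $z\ne0$ lie in $B_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem~\ref{main2}}]
(1) Let $\tau=0$ and $F_1(X|a)+F_m(X|b)=0$ a.s., with $b_i=1$. This relation rules
out Assumption~\ref{ass}(3)(ii) for $b$. Hence $F_m(X|b)=0$ a.s., and then $a=0$
by Assumption~\ref{ass}(1). The inclusion $S\subset\St$ is clear.

(2) By Assumption~\ref{ass}(1), the quadratic form $a\mapsto H(a,0,\tau)$ is
positive definite at $\tau=0$. Its coefficients are continuous by
Lemma~\ref{lem:quad}, so we may shrink $W$ to make it positive definite for all
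$\tau$. In any chart, \eqref{eq:div} gives $\mu\circ g=w\tilde\mu$ for $\mu\in\M$,
where $\tilde\mu$ is $a_j$ or $cb^\beta$. By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:key}
 K\circ g=w^2G,\qquad
 G:=\sum_{\mu,\nu\in\M}\tilde\mu\tilde\nu\,(C_{\mu\nu}\circ g).
\end{equation}
In each chart, $w$ is one of the $\mu\circ g$ and divides all of them. Hence on an
overlap the two functions $w$ differ by a unit, and $Z:=\{G=0\}$ is a well-defined
closed set. On $U_0$ we have $\theta=0$, so the second formula of
Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:value}
 G|_{U_0}=
 \begin{cases}
  H(a,b,\tau)&\text{in a chart }B_m,\\
  H(a,0,\tau)>0&\text{in an $A$-chart, where all }cb^\beta\text{ vanish}.
 \end{cases}
\end{equation}
These cases cover $U_0$ by Lemma~\ref{lem:charts}. Therefore $Z\cap U_0=\St$.

At $Q\in U_0\setminus\St$, the function $G$ is a unit, while $w^2$ and $\det g'$
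are monomials. After centering the coordinates at $Q$ and absorbing the
nonvanishing factors into the units, we have a normal crossing. Put
\[
 \lambda_n:=\frac{s+nr}{2n}=\frac r2+\frac{s}{2n}.
\]
By the table, the finite ratios $(h_l+1)/k_l$ come from those of $y,z,t$ that
vanish at $Q$. They are $\lambda_n$ for $y$ in $A_n$ ($n\ge1$), $\lambda_{n-1}$ for
$z$ in $A_n$ ($n\ge2$), and $\lambda_m$ for $t$. All are at least
$\lambda_m=(d_1-r+rm)/(2m)$. The ratio for $z$ is strictly larger, because $z$
occurs only when $s\ge1$. So at most one coordinate attains $\lambda_m$.

It remains to see that $\lambda_m$ occurs. If $r\ge1$, it occurs at the origin of
a chart $A_m$, which lies over $O$ and is outside $\St$ by \eqref{eq:value}. If
$r=0$, the only charts are the $B_m$, so it occurs at every point of
$U_0\setminus\St$. That set is nonempty because $m$ is maximal.

(3) Here $S=\emptyset$, so $O\notin g(Z)$ by (1). As a composite of blow-ups over
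$W_0$, the map $g$ is proper, surjective, and an isomorphism over
$W\setminus W_0$. In particular $g(Z)$ is closed, and we may shrink $W$ so that
$Z=\emptyset$. Then $\St=\emptyset$, and by \eqref{eq:key} the function $K$
vanishes exactly on $g(\{w=0\})=W_0$. Thus $g$ meets the conditions of
Definition~\ref{def:rlct}, and (2) gives $\lambda_O$ and its multiplicity.
\end{proof}

\begin{rem}
The exponent in (3) can also be seen without blowing up. Let
$N=\|u\|^2+\|v\|^{2m}$. Under the hypothesis of (3), $H(u,v,0)$ is positive on the
compact set $\{N=1\}$. By continuity and weighted homogeneity, $H/N$ lies between
two positive constants for small $\tau$. Lemma~\ref{lem:quad} gives
$K-H=O(\|\theta\|N)$, so the same is true of $K/N$ near $O$. Rescaling $u$ by
$\varepsilon^{1/2}$ and $v$ by $\varepsilon^{1/(2m)}$ shows that the volume of
$\{K\le\varepsilon\}$ near $O$ has exact order $\varepsilon^{r/2+s/(2m)}$.
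\end{rem}

\section{Example}
The mixture of Section~\ref{sec:intro-ex} has $(d_1,r,m)=(2,1,2)$, and $1-X$ and
$1-4X+2X^2$ are linearly independent. Main Theorem~\ref{main2}(3) gives
$\lambda_O=3/4$, as found in \cite{K2}. The rest of this section justifies
Remark~\ref{rem:S} and is not needed for the proofs above.

Germs of analytic functions factor uniquely. Hence, if $K$ has a normal crossing
at $Q$, then the factor $G$ in \eqref{eq:key} is a unit times a monomial in the
same coordinates.

\begin{ex}[Normal location model]\label{ex:counter}
Let $p$ be the normal distribution on $\R^3$ with identity covariance and mean
\[
 \eta=(u+\tau v_2^2,\ v_1^2,\ v_2^3).
\]
Then $f=\frac12\|\eta\|^2-\eta\cdot X$ and $K=\frac12\|\eta\|^2$. We find
$F_1(X|u)=-X_1u$, $F_1(X|v)=0$ and $F_2(X|v)=-\tau X_1v_2^2-X_2v_1^2$. So
Assumption~\ref{ass} holds with $(d_1,r,m)=(3,1,2)$, and case (3)(i) occurs
exactly when $v_1=0$. In the chart $u=t^2a$, $v=(tb_1,t)$,
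\[
 K\circ g=t^4G,\qquad G=\tfrac12\{(a+\tau)^2+b_1^4+t^2\}.
\]
The zero set of $G$ is the line $a=-\tau$, $b_1=t=0$ in $\R^4$. It contains no
hypersurface, so $K$ has a normal crossing at none of its points. Only the point
with $\tau=0$ belongs to $S$. This remains true if the condition $\tau=0$ is
deleted from the definition of $S$.
\end{ex}

\begin{rem}\label{rem:sharp}
For $r\ge1$, no point $Q\in\St$ can be added to the set in Main
Theorem~\ref{main2}(2). Indeed, $G\ge0$ and $G(Q)=0$, and by \eqref{eq:value} the
Hessian of $G$ in $a$ is positive definite at $Q$. If $K$ had a normal crossing at
$Q$, then $G$ would be a unit times $\xi_l^2$ for one coordinate $\xi_l$. Since
$G$ does not vanish identically on $\{t=0\}$ near $Q$, this coordinate does not
divide $t$. Hence $k_l=2$ and $h_l=0$, and $\lambda(Q)\le\frac12<\lambda_m$.
\end{rem}

\section{Conclusion}
We have derived the main theorems of \cite{K1,K2} from two facts. The identity
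$K=\E[e^{-f}-1+f]$ doubles the lowest weight of $f$, which replaces the
computation of higher derivatives. A monomial of weight at least $2m$ is divisible
by a product of two monomials of weight $m$, which gives the factorization
\eqref{eq:key} in every chart, with $\tau$ as an ordinary coordinate. As in
\cite{K2}, when $S$ is nonempty the theorem does not determine $\lambda_O$, and the
points of $S$ require further analysis.

\end{document}
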